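\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb G}
\newcommand{\MM}{\mathfrak M}
\newcommand{\EB}{E_{\mathcal B}}
\newcommand{\wh}{\widehat}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\begin{document}

\title[Maximum of the Chirp Periodogram]{One Gumbel Law for the Maximum of the Chirp Periodogram under All Symmetric Errors of the Feller Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the height of the largest peak that heavy tailed noise produces in the chirp periodogram. After an explicit centering and scaling computed from the data, the maximum over all frequencies and frequency rates converges to the standard Gumbel distribution. The errors are assumed to be i.i.d., symmetric and in the Feller class. This covers every nondegenerate symmetric law with finite variance and every symmetric law attracted to a stable law of index $0<\alpha\le2$. The same formula serves for all of them, and it contains no tail index or tuning constant. The result holds for polynomial phases of any fixed degree, including the ordinary periodogram. When the tail exponent exceeds one and the frequency parameters satisfy an irrationality condition, we deduce two results for least squares with bounded amplitudes. One is the sharp amplitude threshold for recovering a single chirp. The other is an estimator of the number of chirp components whose error probability converges to a prescribed value.
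\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

We study the multiple chirp model $y(t)=f^0(t)+e(t)$, $t=1,\ldots,n$, in which
\begin{equation}\label{model}
f^0(t)=\sum_{k=1}^p\rho_k^0\cos\phi_k^0(t),\qquad \phi_k^0(t)=\theta_{0k}^0+\theta_{1k}^0t+\theta_{2k}^0t^2 .
\end{equation}
The $k$-th component has amplitude $\rho_k^0$, initial phase $\theta_{0k}^0$, frequency $\theta_{1k}^0$ and frequency rate $\theta_{2k}^0$. The number of components $p\ge0$ is unknown, and so is the distribution of the errors $e(t)$. Components are located through the peaks of the chirp periodogram
\[
I(\theta_1,\theta_2)=\frac2n\Big|\sum_{t=1}^ny(t)e^{-i(\theta_1t+\theta_2t^2)}\Big|^2 .
\]

The model describes radar and sonar returns from accelerating targets. For its theory under finite variance see Djuric and Kay \cite{DK}, Lahiri et al.\ \cite{LKM} and Grover et al.\ \cite{GKM}. Nandi and Kundu \cite{NK} studied the least squares estimators (LSEs) and the maximizers of $I$ when the variance is infinite. They took the amplitudes to be fixed and $p$ to be known, and left the estimation of $p$ as an open problem. To decide whether a peak is a component, or to say how weak a component can be before least squares loses it, one has to know how high the noise alone can push $I$.

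For the ordinary periodogram this question goes back to Fisher \cite{Fisher}. Turkman and Walker \cite{TW} obtained a Gumbel law for the maximum over all frequencies under Gaussian errors. For random signs, Salem and Zygmund \cite{SZ} found the order of the maximum and Hal\'asz \cite{Hal} the leading constant. Davis and Mikosch \cite{DM} and Lin and Liu \cite{LL} proved a Gumbel law at the Fourier frequencies. They allow asymmetry and dependence, but need somewhat more than a finite variance. For tail index $\alpha<2$ the closest work is that of Mikosch, Resnick and Samorodnitsky \cite{MRS}. They found a limit law depending on $\alpha$ when $\alpha<1$, and a normalization giving tightness when $1\le\alpha<2$. Zhou and Sornette \cite{ZS} examined the significance of peaks under heavy tails by simulation. Karabash and Prestin \cite{KP} constructed consistent estimators for an unknown number of sinusoids in such noise.

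Our purpose is to show that light and heavy tails obey a single limit law, for sinusoids and chirps alike. The heavy tails affect the location and scale of the maximum, but both can be computed from the absolute values of the observations. What remains after their removal is a standard Gumbel variable. For a symmetric $\alpha$-stable ($S\alpha S$) law with $\alpha<2$, this determines the maximum of $|\sum e(t)e^{-i(\theta_1t+\theta_2t^2)}|$ on the scale $(n/\log n)^{1/\alpha}$, which is of smaller order than the largest single error.

Write $Q(x)=E\min\{e(1)^2/x^2,1\}$. We use the following assumptions.

\begin{assum}\label{A1}
The $e(t)$ are i.i.d., symmetric about zero and not identically zero. There are $\beta>0$ and $C<\infty$ such that $Q(xz)\le Cz^{-\beta}Q(x)$ for all $x,z\ge1$.
\end{assum}

\begin{assum}\label{A2}
The amplitudes lie in $(0,\bar\rho]$ for a known $\bar\rho$. None of the vectors $(\theta_{1k}^0,\theta_{2k}^0)$ and $(\theta_{1k}^0\pm\theta_{1l}^0,\theta_{2k}^0\pm\theta_{2l}^0)$, $k\ne l$, belongs to $\pi\mathbb Q^2$.
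\end{assum}

The condition on $Q$ is a standard description of the class of Feller \cite{Fel}. If $e(1)$ is attracted to a stable law of index $\alpha\in(0,2]$, then $Q$ varies regularly with index $-\alpha$, and every $\beta<\alpha$ is admissible. Thus the Gaussian, Student, Cauchy and $S\alpha S$ laws all satisfy Assumption \ref{A1}. Neither a density nor regular variation is required. Assumption \ref{A2} and the restriction $\beta>1$ enter only in the two applications.

Section \ref{sec2} defines the statistic and section \ref{sec3} gives its asymptotic distribution. Section \ref{sec4} treats the threshold of the LSE, section \ref{sec5} treats the number of components, and section \ref{sec6} concludes. The proofs are in Appendices A, B and C.

\section{Normalization of the Maximum of the Periodogram}\label{sec2}

Fix a degree $d\ge1$. The chirp model has $d=2$ and the sinusoidal model has $d=1$. Put
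\[
N=n^{d(d+1)/2},\quad L=\log N,\quad v_t=\big(1,t/n,\ldots,(t/n)^d\big)^T,\quad \kappa=\prod_{j=1}^dj! .
\]
For a nonzero vector $e=(e(1),\ldots,e(n))$ let
\[
M_n=\max_{\theta\in\mathbb R^d}\Big|\sum_{t=1}^ne(t)e^{-i(\theta_1t+\cdots+\theta_dt^d)}\Big| .
\]
When $d=2$ and $p=0$ we have $\max I=2M_n^2/n$.

Let $I_0(b)=(2\pi)^{-1}\int_0^{2\pi}e^{b\cos\omega}d\omega$ be the modified Bessel function, and put
\[
\psi=\log I_0,\qquad h(b)=b\psi'(b)-\psi(b).
\]
On $[0,\infty)$ the function $h$ increases strictly from $0$ to $\infty$. Hence there is a unique $\wh\lambda>0$ with
\begin{equation}\label{lam}
\sum_{t=1}^nh(b_t)=L,\qquad\text{where } b_t=\wh\lambda|e(t)| .
\end{equation}
Define
\[
\mu=\sum_{t=1}^nb_t\psi'(b_t),\qquad \Sigma=\sum_{t=1}^nb_t^2\psi''(b_t),\qquad H=\sum_{t=1}^nb_t\psi'(b_t)v_tv_t^T .
\]
The normalized maximum is
\begin{equation}\label{T}
T_n(e)=\wh\lambda M_n-\mu-\frac12\log\frac{\det H}{\Sigma}-c_d,\qquad c_d=\log\frac{(2\pi)^{d/2}}{2\kappa}.
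\end{equation}
We set $T_n(0)=-\infty$. For chirps, $L=3\log n$ and $c_2=\log(\pi/2)$. The statistic is scale invariant. Once $M_n$ is known, computing it only requires solving the monotone equation \eqref{lam}.

The form of \eqref{T} has a simple explanation. Differentiation shows that
\begin{equation}\label{var}
\frac{\mu}{\wh\lambda}=\min_{\lambda>0}\frac1\lambda\Big(L+\sum_{t=1}^n\psi(\lambda e(t))\Big).
\end{equation}
This is the level at which the Chernoff bound for $\sum|e(t)|\cos\omega_t$, with independent uniform angles $\omega_t$, equals $1/N$. The term in $\Sigma$ is the saddlepoint correction of Daniels \cite{Dan}. The matrix $H$ is the curvature of a high peak. It plays the part that it has in the Rice formula for Gaussian periodograms, see Baluev \cite{Bal}.

\section{Asymptotic Distribution of the Normalized Maximum}\label{sec3}

Our main result is the following.

\begin{theorem}\label{thm1}
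Under Assumption \ref{A1}, for every $d\ge1$ and $x\in\mathbb R$,
\[
\lim_{n\to\infty}P\big(T_n(e)\le x\big)=\exp(-e^{-x}).
\]
\end{theorem}

In particular $1-\exp(-e^{-T_n(y)})$ is an asymptotically uniform $p$-value under the hypothesis that no signal is present. We deduce Theorem \ref{thm1} from a statement that involves neither independence nor a tail condition on the law.

\begin{theorem}\label{thm2}
Fix $d\ge1$ and $C_0\ge1$. There is a sequence $\varepsilon_n\to0$, depending only on $d$ and $C_0$, with the following property. Let the law of $(e(1),\ldots,e(n))$ be invariant under permutations and sign changes of the coordinates. Let $\mathcal O$ be the $\sigma$-field generated by the ordered values of the $|e(t)|$. Then, almost surely on the event
\begin{equation}\label{cond}
\max_tb_t\le L^{C_0},\qquad \sum_{t:\,b_t\le L^{-1/4}}b_t^2\ge L^{1/4},
\end{equation}
we have $\sup_x|P(T_n(e)\le x\mid\mathcal O)-\exp(-e^{-x})|\le\varepsilon_n$.
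\end{theorem}

Both theorems are proved in Appendix B. Two obstacles have to be overcome. Under heavy tails a peak arises from the near alignment of about $\log n$ large errors, so the periodogram has no Gaussian approximation at the relevant height. Also, its values at rationally related frequencies are dependent even when they are uncorrelated.

We therefore set aside a group of small errors. For the other errors, exponential tilting shows that all high peaks have the same shape. These peaks are so numerous that rational relations do not disturb a second moment count. Restoring the small errors then moves the peaks by almost independent Gaussian amounts. The idea of obtaining Poisson statistics from an independent perturbation was used for Gaussian fields by Biskup and Louidor \cite{BL} and by Yakir and Zeitouni \cite{YZ}. Cook and Nguyen \cite{CN} met related arithmetic obstacles for the minimum modulus under light tails.

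\begin{remark}
For random signs, $\wh\lambda=2\sqrt{L/n}\,(1+O(L/n))$, $\mu=2L+o(1)$, $\Sigma\sim2L$, and $H/(2L)$ tends to the Hilbert matrix. With $d=1$, Theorem \ref{thm1} says that
\[
M_n^2/n-\log n-\tfrac12\log\log n-\tfrac12\log(\pi/12)
\]
has a standard Gumbel limit. This is a distributional form of the estimate in \cite{Hal}.
\end{remark}

\begin{remark}
The condition on $Q$ in Theorem \ref{thm1} cannot be replaced by the moment condition $E|e(1)|^{1+\delta}<\infty$ of \cite{NK}, for any $0<\delta<1$. Take $1/2<\gamma<1/(1+\delta)$ and large integers $n_i$ with $\log n_{i+1}\ge n_i$. Let $e(1)$ be symmetric with $P(|e(1)|=n_i^\gamma)=1/n_i$, and put the remaining mass at zero. The moment is then finite.

Fix a large $k>d$ and let $n=n_i$. With probability bounded away from zero, exactly $k$ errors have modulus $n^\gamma$ and the others have modulus at most $\log n$. On this event, Lemma \ref{bessel}(a) below gives $b:=\wh\lambda n^\gamma\le N^{C/k}$. So the other $b_t$ have sum of squares at most $n^{-c}$, and $b\to\infty$. Lemmas \ref{bessel} and \ref{sup} give $\wh\lambda M_n\le kb+o_P(1)$, $\mu\ge k(b-1)$ and $\Sigma=O(1)$. Since the $k$ positions are uniform, $\det H\to\infty$ in probability. Hence $T_n\to-\infty$ on this event, and $T_n$ is not tight.
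\end{remark}

\section{Threshold of the LSE for the Single Chirp Model}\label{sec4}

From now on $d=2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb R^n$. The least squares fit $\wh f_k$ minimizes $\|y-f\|$ over all sums $f$ of $k$ chirps with amplitudes in $[0,\bar\rho]$ and arbitrary real phase coefficients. We put $\wh f_0=0$ and
\[
m_n=\min_{\lambda>0}\frac{3\log n+nE\psi(\lambda e(1))}{\lambda},\qquad \rho_n^*=\frac{2m_n}{n}.
\]

\begin{theorem}\label{thm3}
Let $p=1$, with a fixed phase $\phi^0$ and an amplitude $\rho_n$ that may depend on $n$. Suppose that Assumption \ref{A1} holds with $\beta>1$ and that Assumption \ref{A2} holds. Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\rho_n\ge(1+\varepsilon)\rho_n^*$, then $\|\wh f_1-f^0\|/\|f^0\|\to0$ in probability.
\item[(b)] If $\rho_n\le(1-\varepsilon)\rho_n^*$, then $\langle\wh f_1,f^0\rangle/(\|\wh f_1\|\|f^0\|)\to0$ in probability.
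\end{enumerate}
For $S\alpha S$ errors with characteristic function $e^{-\sigma^\alpha|u|^\alpha}$ and $1<\alpha<2$,
\begin{equation}\label{rho}
\rho_n^*\sim2\alpha\sigma K_\alpha^{1/\alpha}\Big(\frac{3\log n}{(\alpha-1)n}\Big)^{1-1/\alpha},
\end{equation}
where $K_\alpha=\frac2\pi\Gamma(\alpha)\sin(\frac{\pi\alpha}2)\int_0^\infty\psi'(x)x^{-\alpha}dx$.
\end{theorem}

For a fixed signal in $S\alpha S$ noise, \cite{NK} gives an amplitude error of order $n^{-(1-1/\alpha)}$. By \eqref{rho}, the amplitude must exceed this order by a factor $(\log n)^{1-1/\alpha}$, with a specified constant, before least squares finds the chirp at all. The proof is in Appendix C.

\section{Number of Components in the Multiple Chirp Model}\label{sec5}

We add components until the largest peak of the residuals can be attributed to noise. For a threshold $x$ define
\[
\wh p(x)=\min\{k\ge0:\ T_n(y-\wh f_k)\le x\},\qquad \min\emptyset=\infty .
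\]

\begin{theorem}\label{thm4}
In model \eqref{model} let $p\ge0$ and all the parameters be fixed. Suppose that Assumption \ref{A1} holds with $\beta>1$ and that Assumption \ref{A2} holds. Then, for every $x$,
\[
P(\wh p(x)<p)\to0,\qquad P(\wh p(x)=p)\to\exp(-e^{-x}).
\]
If $x_n\to\infty$ and $x_n\le\log n$, then $P(\wh p(x_n)=p)\to1$.
\end{theorem}

Thus $x=-\log(-\log0.95)$ gives a limiting error probability of five per cent. This value is the same for Gaussian errors, for Student errors with more than one degree of freedom, and for all the $S\alpha S$ errors considered in \cite{NK}. The proof is in Appendix C.

\section{Concluding Remarks}\label{sec6}

For symmetric i.i.d.\ errors of the Feller class, one formula calibrates the largest peak of a polynomial phase periodogram. A Monte Carlo test based on sign changes is also valid for such errors. However, it repeats the whole frequency search in every replication, whereas \eqref{T} needs one search.

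We have not treated asymmetric errors or moving average errors. We give no rate of convergence and report no simulations. The error terms in the proof decay slowly, so the accuracy of the approximation at moderate $n$ remains to be studied.

\section*{Appendix A}

This Appendix collects four preliminary lemmas. Throughout the proofs $n$ is large, $\ell=\log L$, and w.h.p.\ means with probability tending to one. The positive constants $c,C$ do not depend on $n$. In the proof of Theorem \ref{thm2} they depend only on $d$, $C_0$ and a fixed level $x$.

\begin{lemma}\label{bessel}
There is $\tau_0\in(0,1/2)$ such that the following hold uniformly for $b\ge0$, complex $|z|\le\tau_0$ and $0\le a\le1$.
\begin{enumerate}
\item[(a)] $\sqrt{1+b^2}-1\le b\psi'(b)\le b\wedge(b^2/2)$. Also $b^2\psi''(b)\asymp b^2\wedge1$, $h(b)\asymp\log(1+b^2)$ and $I_0(b)\asymp e^b/\sqrt{1+b}$.
\item[(b)] $I_0(b(1+z))/I_0(b)=\exp\{zb\psi'(b)+\frac12z^2b^2\psi''(b)+O(|z|^3(b^2\wedge1))\}$.
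\item[(c)] $\psi(b|1+z|)-\psi(b)=b\psi'(b)\{\Rea z+O(|z|^2)\}$.
\item[(d)] $I_0(ab)\le I_0(b)\{1-c(1-a^2)(b^2\wedge1)\}$.
\item[(e)] $\log\cosh(b/2)\le\frac12b\psi'(b)-c(b^2\wedge1)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{bessel}} The bounds on $\psi'=I_1/I_0$ follow from Amos \cite{Amos}. The rest of (a) follows from $\psi''>0$ and the expansions of $I_0$ at $0$ and $\infty$.

For (b), let $\omega$ have density proportional to $e^{b\cos\omega}$. Then $b\cos\omega$ has mean $b\psi'(b)\in[b-1,b]$ and variance $b^2\psi''(b)$. Moreover
\[
Ee^{b(1-\cos\omega)/2}=e^{b/2}I_0(b/2)/I_0(b)\le C .
\]
So $|b\cos\omega-b\psi'(b)|/(b\wedge1)$ has a uniformly bounded exponential moment, and (b) is the cumulant expansion. Part (c) follows by applying (b) to $|1+z|-1=\Rea z+O(|z|^2)$, since $b^2\wedge1\le Cb\psi'(b)$. The power series gives $I_0(ab)-1\le a^2(I_0(b)-1)$, which implies (d).

For (e), put $g(b)=\sqrt{1+b^2}-1-2\log\cosh(b/2)$. Its derivative has the sign of $b-\sinh(b/2)$, so $g$ first increases and then decreases. Since $g(b)\sim b^2/4$ at zero and $g(\infty)=2\log2-1>0$, we get $g(b)\ge c(b^2\wedge1)$. Now use (a). \qed

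\medskip
Let $\G$ be the group of maps $\phi:\mathbb Z\to\mathbb R/2\pi\mathbb Z$ of the form $\phi(t)=\theta_0+\cdots+\theta_dt^d$. A vector $w\in\mathbb R^{d+1}$ also denotes the element $t\mapsto w\cdot v_t$. The integer valued polynomials are the integer combinations of the $\binom tj$. Hence, in the coordinates $w$, the group $\G$ is a flat torus of volume
\[
|\G|=(2\pi)^{d+1}N/\kappa ,
\]
whose nonzero periods have length at least $2\pi$. We write $|\phi|$ for the distance from $\phi$ to $0$. With $X(\phi)=\sum_te(t)\cos\phi(t)$ we have $M_n=\max_\G X=\max_\G|X|$.

Call a subset of $\G$ \emph{thin} if it is covered by $L^{O(1)}$ unit balls. Thinness is preserved by translations, by unions of $L^{O(1)}$ sets, and by preimages under $\phi\mapsto k\phi$ with $1\le|k|\le L^{O(1)}$. For fixed $B$, a thin set has an $L^{-B}$-net of size $L^{O(1)}$. Let $\MM(\delta)$ be the set of $\phi$ such that $|\sum_{t\in\mathcal I}e^{i\phi(t)}|\ge\delta n$ for some interval $\mathcal I\subset\{1,\ldots,n\}$.

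\begin{lemma}\label{weyl}
\begin{enumerate}
\item[(a)] If $0<\delta\le1/2$ and $\phi\in\MM(\delta)$, then there is an integer $1\le q\le\delta^{-C}$ with $\operatorname{dist}(q\theta_j,2\pi\mathbb Z)\le\delta^{-C}n^{-j}$ for $1\le j\le d$. In particular $\MM(L^{-B})$ is thin for fixed $B$.
\item[(b)] For all $\chi\in\G$, $\ n^{-1}\sum_{t=1}^n(1-\cos\chi(t))\ge c(|\chi|^2\wedge1)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{weyl}} For $\mathcal I=\{1,\ldots,n\}$, the existence of $q$ is the inverse form of Weyl's inequality, see Green and Tao \cite[Proposition 4.3]{GT}. Their binomial basis is converted to monomials by multiplying $q$ by $d!$. A general $\mathcal I$ has length at least $\delta n$. Apply the result to $\phi(t_0+\cdot)$, where $t_0+1=\min\mathcal I$. Each $\theta_j$ is a combination of the shifted coefficients of degree $k\ge j$, with integer weights $O(n^{k-j})$. This proves (a).

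For $|\chi|$ below a small constant, (b) follows from $1-\cos x\ge x^2/4$ for $|x|\le1$ and the positivity of the Hilbert matrix. Suppose now that $|\chi_n|$ stays away from zero while the average tends to zero. By (a), along a subsequence $\chi_n=\chi_0+w_n$, where $\chi_0$ is fixed with some period $q$ and $w_n\to w$. In the limit,
\[
\sum_{a=1}^q\int_0^1\big\{1-\cos(\chi_0(a)+w_0+w_1x+\cdots+w_dx^d)\big\}dx=0,
\]
where $w_0,\ldots,w_d$ are the coordinates of $w$. So $w$ is a constant polynomial and $\chi_0+w=0$ in $\G$. Then $|\chi_n|\le|w_n-w|\to0$, a contradiction. \qed

\begin{lemma}\label{sup}
Let $F(\phi)=\sum_j\epsilon_ja_j\cos\phi(t_j)$, with independent uniform signs $\epsilon_j$, fixed real $a_j$ and fixed $t_j\in\{1,\ldots,n\}$. Put $S^2=\sum a_j^2$. W.h.p., uniformly in the $a_j$ and $t_j$, the function $F$ and its first two derivatives are $O(S\sqrt L)$ on $\G$. On a given thin set, w.h.p.\ $|F|+|\nabla F|=O(S\sqrt\ell)$.
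\end{lemma}

\pf{Lemma \ref{sup}} This is the argument of \cite{SZ}. Along any line of unit speed, $F$ has exponential type at most $\sqrt{d+1}$. By Bernstein's inequality its first two derivatives are $O(\max|F|)$. So $\max|F|$ is at most twice the maximum over a net of size $O(N)$, and Hoeffding's inequality gives the first claim. For the second, apply Hoeffding's inequality to $F$ and $\nabla F$ on an $L^{-1}$-net of the thin set. \qed

\begin{lemma}\label{comp}
Let $x_j\in\mathbb R^q$ satisfy $\|x_j\|_\infty\le b_j$, and let $Z=\sum_j\epsilon_jx_j$. Let $Z'$ be a centered Gaussian vector whose covariances differ from those of $Z$ by at most $\Delta$. Let $f$ have three bounded derivatives. Then for all $a\in\mathbb R^q$ and $\gamma\ge1$,
\[
\big|Ef(\max_i(a_i+Z_i))-Ef(\max_i(a_i+Z_i'))\big|\le C_f\Big(\frac{\log q}\gamma+\gamma^2\sum_jb_j^3+\gamma\Delta\Big).
\]
\end{lemma}

\pf{Lemma \ref{comp}} We follow Chatterjee \cite{Cha} and Chernozhukov et al.\ \cite{CCK}. The function $m(z)=\gamma^{-1}\log\sum_ie^{\gamma(a_i+z_i)}$ is within $\gamma^{-1}\log q$ of the maximum. The absolute values of the second and third partial derivatives of $f\circ m$ sum to at most $C_f\gamma$ and $C_f\gamma^2$, respectively. Replacing the signs one at a time by standard normal variables therefore costs $C_f\gamma^2\sum b_j^3$. Interpolating between the two Gaussian vectors costs $C_f\gamma\Delta$. \qed

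\section*{Appendix B}

In this Appendix we prove Theorems \ref{thm2} and \ref{thm1}. Condition on $\mathcal O$ and relabel the $b_t$ as $b_1\ge\cdots\ge b_n$. It suffices to prove convergence to the Gumbel law along an arbitrary sequence of deterministic arrays satisfying \eqref{lam} and \eqref{cond}. Conditionally, $\wh\lambda X$ and $H$ are distributed as
\[
Y(\phi)=\sum_j\epsilon_jb_j\cos\phi(t_j),\qquad H=\sum_jb_j\psi'(b_j)v_{t_j}v_{t_j}^T .
\]
Here $(t_j)$ is a uniform permutation of $\{1,\ldots,n\}$ and the $\epsilon_j$ are independent signs.

Put $V=\sum_j(b_j^2\wedge1)$. Lemma \ref{bessel}(a) gives, for some $C_1\ge2$,
\begin{equation}\label{sizes}
cL/\ell\le V\le CL,\qquad\Sigma\asymp V,\qquad L\le\mu\le\sum_jb_j^2(1+b_j)^2\le L^{C_1}.
\end{equation}
Let $D=\lceil L^{C_1+4}\rceil$. By Lemma \ref{sup}, w.h.p.\ $Y$ and its first two derivatives are $O(L^{C_1})$, and the same is true of the subsums used below. All nets in this Appendix have mesh $1/D$. Moving to a nearest net point thus changes these fields and their gradients by $O(L^{-4})$.

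\begin{lemma}\label{iid}
It suffices to prove the Gumbel limit when the $t_j$ are independent and uniform on $\{1,\ldots,n\}$. In that model the least eigenvalue of $H$ is w.h.p.\ at least $cV$.
\end{lemma}

\pf{Lemma \ref{iid}} In the independent model, $V^{-1}\sum(b_j^2\wedge1)v_{t_j}v_{t_j}^T$ has entries of variance $O(1/V)$, and its mean tends to the Hilbert matrix. This gives the eigenvalue bound.

Let $m=\#\{j:b_j>L^{-7}\}\le CL^{15}$. Since $m^2/n\to0$, the two models can be coupled so that the pairs $(t_j,\epsilon_j)$, $j\le m$, agree w.h.p. Condition on these pairs. Let $|g|\le1$, and let $a_j$ stand for $b_j^2$ or for $b_j\psi'(b_j)$. Reveal $t_{m+1},t_{m+2},\ldots$ in order. In both models the martingale differences of $\sum_{j>m}a_jg(t_j)$ are bounded by $2a_j$. For the permutation this holds because exchanging $t_j$ with a later $t_k$ changes the sum by at most $2(a_j-a_k)$. Now $\sum_{j>m}a_j^2\le CL^{-13}$, so Azuma's inequality gives
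\begin{equation}\label{azuma}
\sum_{j>m}a_jg(t_j)=\Big(\sum_{j>m}a_j\Big)\frac1n\sum_{t=1}^ng(t)+O(L^{-6})
\end{equation}
with probability at least $1-N^{-3}$. The $m$ occupied positions alter the mean only by $O(Lm/n)$.

Applying \eqref{azuma} to the entries of $v_tv_t^T$ shows that, in both models, $\log\det H$ is within $o_P(1)$ of the same function of $t_1,\ldots,t_m$. Next apply \eqref{azuma} to $g=\cos\phi\cos\phi'$ for all pairs from a net of $\G$ of size $NL^{O(1)}$. Given the positions, the covariance of the terms $j>m$ of $Y$ on this net is w.h.p.\ within $O(L^{-6})$ of one nonrandom covariance matrix, the same in both models. Use Lemma \ref{comp} in each model with $\gamma=L^2$, absorbing the terms $j\le m$ and the centering in the vector $a$. The error is $O(L^{-1}+L^{-2}+L^{-4})$. \qed

\medskip
From now on the $t_j$ are independent. By \eqref{cond} we can choose $\mathcal J\subset\{j:b_j\le L^{-1/4}\}$ with
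\[
s:=\tfrac12\sum_{j\in\mathcal J}b_j^2\in[\ell^3,\ell^3+1].
\]
Note that $e^{-c\sqrt s}$ is smaller than every fixed power of $1/L$. Write $Y=Y_0+Z$, where $Z$ is the sum over $\mathcal J$. Let $\mu_0$ and $\Sigma_0$ be the parts of $\mu$ and $\Sigma$ with $j\notin\mathcal J$, and put $U=Y_0-\mu_0$. Since $\sum_{\mathcal J}b_j^4=o(1)$, we have $\mu=\mu_0+s+o(1)$, $\Sigma_0\sim\Sigma$ and
\begin{equation}\label{Om}
\Omega:=e^{-\mu_0}\prod_{j\notin\mathcal J}I_0(b_j)=\exp\Big(-\sum_{j\notin\mathcal J}h(b_j)\Big)=N^{-1}e^{s/2+o(1)} .
\end{equation}

Divide $\{1,\ldots,n\}$ into $D$ intervals whose lengths differ by at most one. Let the $\sigma$-field $\mathcal B$ record the interval containing each $t_j$, $j\notin\mathcal J$, and write $\EB$ for the conditional expectation. Let $\bar v_j$ be the value of $v_t$ at the left end of that interval. Put
\[
\bar H=\sum_{j\notin\mathcal J}b_j\psi'(b_j)\bar v_j\bar v_j^T,\qquad |w|_H^2=w^T\bar Hw .
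\]
Then $H-\bar H=O(s)$. We work on the $\mathcal B$-measurable event that the least eigenvalue of $\bar H$ is at least $cV$, which holds w.h.p. On it, $\log\det H=\log\det\bar H+o(1)$. Fix $x\in\mathbb R$ and define
\begin{equation}\label{u}
u=\mu+\tfrac12\log(\det\bar H/\Sigma)+c_d+x,\qquad\xi=u-\mu_0-s=O(\ell).
\end{equation}
We have to show that $P(\max Y\le u)\to\exp(-e^{-x})$.

Let $\mathcal N$ be a net of $\MM(1/L)$ of size $L^{O(1)}$. Call $\phi$ \emph{generic} if
\[
k\phi+l\chi\notin\MM(D^{-2})\quad\text{for all }\chi\in\mathcal N,\ 0<|k|\le D,\ |l|\le D .
\]
Call a pair of generic points $\phi,\phi'$ \emph{free} if $k\phi+l\phi'\notin\MM(D^{-2})$ for all $0<|k|,|l|\le D$. By Lemma \ref{weyl} the non-generic points form a thin set. So do the points that fail to form a free pair with a given generic $\phi$, uniformly in $\phi$. Finally, put $r=L^{-2/5}$ and
\begin{align*}
R_\phi(w)&=U(\phi+w)-U(\phi)-w\cdot\nabla U(\phi)+\tfrac12|w|_H^2,\\
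\Pi(\tau)&=e^{-i\tau\mu_0}\prod_{j\notin\mathcal J}I_0((1+i\tau)b_j)/I_0(b_j).
\end{align*}

\begin{lemma}\label{mgf}
The following hold uniformly for generic $\phi$, free pairs $\phi,\phi'$, real $|\tau|,|\tau'|\le1$, $|w|\le r$ and $\chi\in\mathcal N$:
\begin{align}
\EB e^{(1+i\tau)U(\phi)}&=\Omega\{\Pi(\tau)+O(L^{-2})\},\label{m1}\\
\EB e^{(1+i\tau)U(\phi)+(1+i\tau')U(\phi')}&=\Omega^2\{\Pi(\tau)\Pi(\tau')+O(L^{-2})\},\label{m2}\\
\EB e^{U(\phi)\pm L^{1/4}R_\phi(w)}&\le C\Omega\exp(|w|_H^2),\label{m3}\\
Ee^{(U(\phi)+U(\phi+\chi))/2}&\le C\Omega\exp\{-cV(|\chi|^2\wedge1)\}.\label{m4}
\end{align}
\end{lemma}

\pf{Lemma \ref{mgf}} Let $g(\omega,\omega')$ be a smooth function of two angles. Its Fourier coefficients have absolute sum $O(\|g\|_{C^3})$. Those with an index exceeding $D$ in absolute value have absolute sum $O(\|g\|_{C^3}/D)$. A phase outside $\MM(D^{-2})$ has an exponential average of modulus at most $2/D$ on each of the $D$ intervals. Hence, with an error $O(\|g\|_{C^3}/D)$, we may do the following.
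\begin{itemize}
\item In $\EB g(\phi(t_j),\phi'(t_j))$, replace the two arguments by independent uniform angles.
\item In $\EB g(\phi(t_j),\chi(t_j))$, replace the first argument by a uniform angle independent of $t_j$.
\end{itemize}

Each expectation in the lemma factorizes over $j\notin\mathcal J$. Averaging over $\epsilon_j$ turns the $j$-th factor into the mean of $\cosh(b_j\Psi)$. Here $\Psi$ is a trigonometric polynomial of bounded degree with bounded complex coefficients. For $g=\cosh(b\Psi)-1$,
\[
\|g\|_{C^3}\le Cb^2(1+b)e^{b\max|\Rea\Psi|}.
\]
Put $\delta_j=Cb_j^2(1+b_j)^2/D$, so that $\sum\delta_j=O(L^{-4})$ by \eqref{sizes}.

For \eqref{m2}, take $\Psi=(1+i\tau)\cos\omega+(1+i\tau')\cos\omega'$. By Lemma \ref{bessel}(a) the factor is
\[
I_0((1+i\tau)b_j)I_0((1+i\tau')b_j)+O(\delta_jI_0(b_j)^2).
\]
Since $|I_0((1+i\tau)b)|\le I_0(b)$, multiplying the factors gives \eqref{m2}. The same argument with one angle gives \eqref{m1}.

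For \eqref{m4}, take $\Psi=\frac12(\cos\omega+\cos(\omega+\omega'))$. The average of $\cosh(b\Psi)$ over $\omega$ is $I_0(b|\cos(\omega'/2)|)$. Average also over $\mathcal B$, and use Lemmas \ref{bessel}(d) and \ref{weyl}(b). The factor is then at most
\[
I_0(b_j)\{1-c(b_j^2\wedge1)(|\chi|^2\wedge1)+\delta_j\}.
\]

For \eqref{m3}, set aside the term $\frac12|w|_H^2$ of $R_\phi(w)$. Then $\Psi=\Rea\{(1+z(w\cdot v_{t_j}))e^{i\omega}\}$, where $z(a)=\pm L^{1/4}(e^{ia}-1-ia)$. Here $|z|\le CL^{1/4}r^2=o(1)$. Replacing $v_{t_j}$ by $\bar v_j$ changes $\log\cosh(b_j\Psi)$ by $O(b_j^2/D)$. So the factor is $I_0(b_j|1+z(a_j)|)(1+O(\delta_j))$, with $a_j=w\cdot\bar v_j$. By Lemma \ref{bessel}(c),
\begin{align*}
\sum_{j\notin\mathcal J}\{\psi(b_j|1+z(a_j)|)-\psi(b_j)\}&=\sum_{j\notin\mathcal J}b_j\psi'(b_j)\{\mp\tfrac12L^{1/4}a_j^2+O(L^{1/2}a_j^4)\}\\
&=\mp\tfrac12L^{1/4}|w|_H^2+O(L^{1/2}r^2|w|_H^2).
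\end{align*}
The first term cancels the one set aside, and $L^{1/2}r^2\to0$. \qed

\begin{lemma}\label{geom}
Let $\mathcal E=\{\phi:U(\phi)\ge-3s\}$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every point with $U\ge-4s$ is generic, and $\max U\le3s/4$.
\item[(b)] $Y\le u$ outside $\mathcal E$.
\item[(c)] There are points $\pm\zeta_1,\ldots,\pm\zeta_q\in\mathcal E$ with $q\le e^{5s}$, called peaks, which depend only on $Y_0$. The balls of radius $r$ about them are disjoint and cover $\mathcal E$. The difference of two distinct peaks is not in $\MM(1/L)$.
\item[(d)] For every peak $\zeta$ and every $|w|\le r$,
\[
0\le U(\zeta)-U(\zeta+w)=\tfrac12|w|_H^2+O\big(L^{-1/8}(1+|w|_H^2)\big).
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{geom}} For any $\phi$, Lemma \ref{bessel}(e) gives $Ee^{Y(\phi)/2}\le e^{\mu/2-cV}$. Hence $P(Y(\phi)>\mu-cV)\le e^{-cV/2}$, and likewise for $Y_0$. A union bound over a net of the non-generic set shows that w.h.p.\ $Y\le\mu-cV<u$ and $U\le-cV<-4s$ on that set.

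Take a net of the generic set that consists of $NL^{O(1)}$ generic points. Also take a net of $\{|w|\le r\}$ of size $L^{O(1)}$. For net points $\phi,w$, and for $\chi\in\mathcal N$ with $|\chi|\ge r/4$, Markov's inequality, \eqref{Om} and Lemma \ref{mgf} give
\begin{align*}
P(U(\phi)\ge a)&\le CN^{-1}e^{s/2-a},\\
P(U(\phi)\le-3s+1,\ Y(\phi)\ge u-1)&\le N^{-1}e^{-s/2+O(\ell)},\\
P\big(U(\phi)\ge-4s,\ |R_\phi(w)|>L^{-1/8}(1+|w|_H^2)\big)&\le CN^{-1}e^{5s-L^{1/8}},\\
P(U(\phi)\ge-4s,\ U(\phi+\chi)\ge-4s)&\le CN^{-1}e^{5s-cVr^2}.
\end{align*}
For the second line, note that the event implies $U(\phi)+2Z(\phi)\ge5s-O(\ell)$. Moreover $Z$ is independent of $Y_0$ and $\mathcal B$, and $Ee^{2Z(\phi)}\le e^{4s}$. In the last line $Vr^2\ge cL^{1/5}/\ell$.

Sum these bounds over the nets and pass to all points. The first two lines give (a) and (b). The first line also shows that w.h.p.\ at most $e^{5s}$ net points have $U\ge-4s$. The last two lines show that w.h.p.
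\begin{gather}
|R_\phi(w)|\le2L^{-1/8}(1+|w|_H^2)\quad\text{for all }\phi\in\mathcal E,\ |w|\le r,\label{g1}\\
\phi,\phi'\in\mathcal E\ \text{ and }\ \phi'-\phi\in\MM(1/L)\quad\Longrightarrow\quad|\phi'-\phi|<r/2 .\label{g2}
\end{gather}

The set $\MM(1/L)$ contains a ball of fixed radius $r_0$ about zero. By \eqref{g2}, no distance between points of $\mathcal E$ lies in $[r/2,r_0]$. So $\mathcal E$ splits into compact clusters of diameter less than $r/2$, more than $r_0$ apart. Choose a maximizer $\zeta$ of $U$ in each cluster. It maximizes $U$ on the ball of radius $r$ about it. Hence $\nabla U(\zeta)=0$, and \eqref{g1} gives (d).

Since $U$ is even, $\phi\mapsto-\phi$ permutes the clusters. It fixes none of them, because $|2\zeta|<r/2$ is impossible for a generic $\zeta$. So the peaks can be chosen in opposite pairs. Distinct peaks are adjacent to distinct net points with $U\ge-4s$. This and \eqref{g2} give (c). \qed

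\begin{lemma}\label{count}
Let $\bar\Phi$ be the standard normal tail function. Then
\[
\Lambda:=\sum_{i=1}^q\bar\Phi\Big(\frac{s+\xi-U(\zeta_i)}{\sqrt s}\Big)\longrightarrow e^{-x}\quad\text{in probability.}
\]
\end{lemma}

\pf{Lemma \ref{count}} Let $g_s$ be the $N(0,s)$ density. Put
\begin{equation}\label{F}
F(z)=g_s(s+\xi-z)=e^{z-s/2-\xi}g_s(z-\xi)=\frac{e^{-s/2-\xi}}{2\pi}\int e^{(1+i\tau)z-i\tau\xi-s\tau^2/2}d\tau .
\end{equation}
Let $W^*$ be the integral of $F(U(\phi))$ over the generic set. Let $W$ be the part of that integral on which $|U|\le s^{3/4}$.

We first compute moments. By Lemma \ref{bessel}(b), $\Pi(\tau)=\exp\{-\frac12\Sigma_0\tau^2(1+O(|\tau|))\}$ for $|\tau|\le\tau_0$. After reducing $\tau_0$ we have $|\Pi(\tau)|\le e^{-\Sigma_0\tau^2/4}$ in this range. Insert \eqref{m1} in \eqref{F}. For $|\tau|>\tau_0$ use $|\EB e^{(1+i\tau)U}|\le2\Omega$, so that this range contributes $O(\Omega e^{-cs})$ to the integral. Since $s=o(\Sigma)$, $\xi=o(\sqrt\Sigma)$ and $\Sigma\le CL$, we obtain
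\[
\EB F(U(\phi))=(1+o(1))\frac{e^{-\xi}}{N\sqrt{2\pi\Sigma}}
\]
uniformly for generic $\phi$. In the same way \eqref{m2} shows that, for free pairs, $\EB F(U(\phi))F(U(\phi'))$ is asymptotic to the square of this quantity. Hence
\[
\EB W^*\sim\bar W:=\frac{(2\pi)^{d+1}e^{-\xi}}{\kappa\sqrt{2\pi\Sigma}}\ge L^{-C}.
\]

For $|z|>s^{3/4}$ we have $g_s(z-\xi)\le e^{-c\sqrt s}$. So \eqref{F} and \eqref{m1} give $\EB(W^*-W)=o(\bar W)$. For $|z|\le s^{3/4}$ we have $F(z)\le e^{-s/4}$. The non-free partners of a point have measure $L^{O(1)}$, and therefore
\[
\EB W^2\le(1+o(1))\bar W^2+L^{O(1)}e^{-s/4}\bar W=(1+o(1))\bar W^2 .
\]
It follows that $W/\bar W\to1$ and $W^*/\bar W\to1$ in probability.

We now pass from the integral to the peaks. For a peak $\zeta$ let
\[
B_\zeta=\{\zeta+w:\ |w|\le r,\ U(\zeta+w)\ge U(\zeta)-s\},\qquad a_\zeta=\frac{s+\xi-U(\zeta)}s .
\]
By Lemma \ref{geom}, $1/5\le a_\zeta\le5$. The sets $B_\zeta$ are disjoint, consist of generic points and cover $\{|U|\le s^{3/4}\}$. So $\sum_\zeta\int_{B_\zeta}F(U)$ lies between $W$ and $W^*$. We have
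\[
F(U(\zeta)-z)=F(U(\zeta))\,e^{-a_\zeta z-z^2/(2s)} .
\]
Use Lemma \ref{geom}(d) and change variables to $\bar H^{1/2}w$. Since $Vr^2\to\infty$, dominated convergence gives, uniformly in $\zeta$,
\[
\int_{B_\zeta}F(U)\sim F(U(\zeta))\,(2\pi/a_\zeta)^{(d+1)/2}(\det\bar H)^{-1/2}.
\]
By Mills' ratio, also $\bar\Phi(a_\zeta\sqrt s)\sim F(U(\zeta))/a_\zeta$ uniformly.

Suppose that $|U(\zeta)|>2s^{3/4}$. Then the ellipsoid $|w|_H\le1$ about $\zeta$ contributes at least $cF(U(\zeta))(\det\bar H)^{-1/2}$ to $W^*-W$. As $W^*-W=o_P(\bar W)$, such peaks are negligible in both sums. For all other peaks $a_\zeta\to1$ uniformly. There are $2q$ peaks, so
\[
\Lambda=(1+o_P(1))\frac{\bar W\sqrt{\det\bar H}}{2(2\pi)^{(d+1)/2}}=(1+o_P(1))\,e^{c_d-\xi}\sqrt{\det\bar H/\Sigma}.
\]
By \eqref{u} and $\mu=\mu_0+s+o(1)$, this tends to $e^{-x}$. \qed

\pf{Theorem \ref{thm2}} Condition on all $(t_j,\epsilon_j)$ with $j\notin\mathcal J$. This fixes $u$ and the peaks, and leaves the law of $Z$ unchanged. Since $q\le e^{5s}$, Hoeffding's inequality gives $\max_i|\nabla Z(\zeta_i)|\le Cs$ w.h.p. By Lemma \ref{sup}, the second derivatives of $Z$ are w.h.p.\ $O(\sqrt{sL})$. So on each ball of radius $r$ about a peak, $Z$ varies by $O(sr+\sqrt{sL}\,r^2)=o(1)$. As $Z$ is even, Lemma \ref{geom} gives
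\[
\max_{\mathcal E}Y=\mu_0+\max_{i\le q}\{U(\zeta_i)+Z(\zeta_i)\}+o_P(1).
\]

Given also the positions $t_j$, $j\in\mathcal J$, the covariance of $Z(\zeta_i)$ and $Z(\zeta_k)$ is
\[
\sum_{j\in\mathcal J}b_j^2\cos\zeta_i(t_j)\cos\zeta_k(t_j).
\]
By Lemma \ref{geom}(c), its mean over these positions is $s\,\mathbf 1\{i=k\}+O(s/L)$. Since $\sum_{\mathcal J}b_j^4\le2sL^{-1/2}$, Hoeffding's inequality shows that w.h.p.\ all $q^2$ covariances are within $CsL^{-1/4}$ of their means.

Apply Lemma \ref{comp} with $\gamma=s^2$. With an error $O(s^{-1}+s^5L^{-1/4})=o(1)$ for smooth test functions, the $Z(\zeta_i)$ may be replaced by independent $N(0,s)$ variables. After this replacement, the conditional probability that the maximum is at most $u$ equals
\[
\prod_{i\le q}\{1-\bar\Phi(a_{\zeta_i}\sqrt s)\}.
\]
Each tail probability here is at most $\bar\Phi(\sqrt s/5)=o(1)$. By Lemma \ref{count} the product tends to $\exp(-e^{-x})$ in probability. This holds for every $x$, and neither the peaks nor $u-x$ depend on $x$. Hence $\max_{\mathcal E}Y-(u-x)$ converges in law to the Gumbel distribution. By Lemma \ref{geom}(b), $P(\max_\G Y\le u)\to\exp(-e^{-x})$. The limit is continuous, so the convergence is uniform in $x$. \qed

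\pf{Theorem \ref{thm1}} We verify that \eqref{cond} holds w.h.p. Define $\nu_n$ by $nQ(\nu_n)=L$. Since $Q(x)\ge c/x^2$ for $x\ge1$, we have $\nu_n\ge c\sqrt{n/L}$. By Lemma \ref{bessel}(a),
\[
c(b^2\wedge1)\le h(b)\le C\sum_{k\ge0}(4^{-k}b^2\wedge1).
\]
For fixed $z\ge1$, Assumption \ref{A1} therefore gives
\begin{equation}\label{hb}
nQ(\nu_n/z)\ge cz^\beta L,\qquad nE\,h\big(|e(1)|/(z\nu_n)\big)\le Cz^{-\beta}L .
\end{equation}
A sum of independent $[0,1]$-valued variables whose mean diverges is asymptotic to that mean in probability. So the first bound gives $\wh\lambda\le K/\nu_n$ w.h.p.\ for some constant $K\ge1$. The second bound and Markov's inequality give $1/\wh\lambda=O_P(\nu_n)$. Also
\[
P(\max_t|e(t)|>z\nu_n)\le nQ(z\nu_n)\le CLz^{-\beta}\qquad(z\ge1).
\]
Thus the first condition in \eqref{cond} holds w.h.p.\ with $C_0=1+1/\beta$.

For the second condition put $a=\nu_nL^{-1/4}/K$. Fix $z_0\ge1$ so large that $Q(a)\le\frac12Q(a/z_0)$. Since
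\[
Q(a/z_0)\le z_0^2a^{-2}E[e(1)^2;|e(1)|\le a]+Q(a),
\]
we get $na^{-2}E[e(1)^2;|e(1)|\le a]\ge cnQ(a/z_0)\ge cL$. Hence w.h.p.\ the errors with $|e(t)|\le a$ have $b_t\le L^{-1/4}$, and the sum of their $b_t^2$ is at least $c\wh\lambda^2a^2L\ge L^{1/4}$. Theorem \ref{thm2} now applies. \qed

\section*{Appendix C}

In this Appendix we prove Theorems \ref{thm3} and \ref{thm4}. Here $d=2$, and Assumption \ref{A1} holds with $\beta>1$. Unless stated otherwise, $X$, $M_n$, $\wh\lambda$ and $b_t$ are computed from the errors.

\begin{lemma}\label{first}
We have $m_n\asymp L\nu_n$ and $m_n\le n^{1-c}$. Also $M_n/m_n\to1$ in probability and $\|e\|\sqrt\ell=o_P(m_n)$. On any nonrandom thin set, $|X|+|\nabla X|=o_P(m_n)$ uniformly.
\end{lemma}

\pf{Lemma \ref{first}} Fix $1<\gamma<\beta\wedge2$. For $b\ge0$,
\[
\max\{\psi(b),\psi(b)^\gamma\}\le b^\gamma\wedge b^2\le4\sum_{k\ge0}2^{k\gamma}(4^{-k}b^2\wedge1).
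\]
For $b=z|e(1)|/\nu_n$ with $z>0$ fixed, Assumption \ref{A1} gives $nE(b^\gamma\wedge b^2)\le C_zL$. By the von Bahr--Esseen inequality,
\[
\frac1L\sum_t\psi(ze(t)/\nu_n)-\frac nLE\psi(ze(1)/\nu_n)=O_P(L^{1/\gamma-1}).
\]
Both terms increase with $z$. The second is convex and locally bounded uniformly in $n$, hence locally equicontinuous. So the difference is $o_P(1)$ uniformly on compact subsets of $(0,\infty)$.

The minimizer defining $m_n$ solves $nEh(\lambda|e(1)|)=L$, and by \eqref{hb} it is of order $1/\nu_n$. The same order holds in probability for $\wh\lambda$. Therefore $m_n\asymp L\nu_n$, and \eqref{var} gives $\mu/(\wh\lambda m_n)\to1$. By Theorem \ref{thm1}, \eqref{sizes} and Lemma \ref{iid}, $\wh\lambda M_n=\mu+O_P(\ell)$. Since $\mu\ge L$, it follows that $M_n/m_n\to1$. The bound $m_n\le n^{1-c}$ follows from $L/n=Q(\nu_n)\le C\nu_n^{-\beta}$.

Split $e$ according to whether $|e(t)|\le\nu_n$, and bound the Euclidean norm of the large part by its $\gamma$-norm. The moment bound above gives $\|e\|=O_P(\nu_nL^{1/\gamma})$. The remaining claims follow, the last one from Lemma \ref{sup} applied conditionally on the $|e(t)|$. \qed

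\pf{Theorem \ref{thm3}} The LSE maximizes $G(f)=2\langle y,f\rangle-\|f\|^2$, and $G(f)\le\langle y,f\rangle^2/\|f\|^2$ for $f\ne0$. By Weyl's equidistribution theorem, $\|f^0\|^2\sim n\rho_n^2/2$. Let $\mathcal T$ be the thin set of $\phi$ for which $2\phi$, $\phi+\phi^0$ or $\phi-\phi^0$ lies in $\MM(1/L)$. Outside $\mathcal T$,
\begin{equation}\label{off}
\|\cos\phi\|^2=\tfrac n2(1+O(1/L)),\qquad\langle f^0,\cos\phi\rangle=O(n\rho_n/L).
\end{equation}
Uniformly on $\mathcal T$, we claim that
\begin{equation}\label{on}
|X(\phi)|\le o_P(m_n/\sqrt n)\,\|\cos\phi\| .
\end{equation}
Indeed, Lemma \ref{weyl}(b) gives $\|\cos\phi\|^2\ge cn(|2\phi-\pi|^2\wedge1)$. If $|2\phi-\pi|\ge1$, the claim follows from Lemma \ref{first}. Otherwise write $2\phi-\pi=w$ with $|w|<1$. Then $\cos(\phi-w/2)$ vanishes identically, so $X(\phi-w/2)=0$. The gradient bound on the unit neighbourhood of $\mathcal T$ gives $|X(\phi)|\le|w|\,o_P(m_n)$, which proves \eqref{on}.

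In case (a), $m_n/\sqrt n=O(\|f^0\|)$ and $G(f^0)=(1+o_P(1))\|f^0\|^2$. By \eqref{off} and Lemma \ref{first}, every chirp with phase outside $\mathcal T$ has
\[
G\le\{(1+\varepsilon)^{-2}+o_P(1)\}\|f^0\|^2 .
\]
So w.h.p.\ the fitted phase lies in $\mathcal T$, as does $\phi^0$. Then \eqref{on} gives
\[
\|\wh f_1-f^0\|^2\le2\langle e,\wh f_1-f^0\rangle\le o_P(\|f^0\|)(\|\wh f_1\|+\|f^0\|),
\]
and (a) follows.

In case (b), \eqref{on} shows that every chirp with phase in $\mathcal T$ has $G\le\{2(1-\varepsilon)^2+o_P(1)\}m_n^2/n$. By Lemma \ref{first}, a maximizer $\phi^*$ of $X$ is w.h.p.\ outside $\mathcal T$. The chirp $\rho_n^*\cos\phi^*$ is admissible for large $n$, and it has $G=(2+o_P(1))m_n^2/n$. So w.h.p.\ $\wh f_1\ne0$ and its phase is outside $\mathcal T$. Now \eqref{off} gives (b).

For $S\alpha S$ errors, $P(|e(1)|>x)\sim\frac2\pi\Gamma(\alpha)\sin(\frac{\pi\alpha}2)\sigma^\alpha x^{-\alpha}$. By dominated convergence, as $\lambda\to0$,
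\[
E\psi(\lambda e(1))=\int_0^\infty\psi'(x)P(|e(1)|>x/\lambda)\,dx\sim K_\alpha(\sigma\lambda)^\alpha .
\]
Minimizing $L/\lambda+nK_\alpha\sigma^\alpha\lambda^{\alpha-1}$ gives \eqref{rho}. \qed

\begin{lemma}\label{ident}
Let $f^0$ be fixed and satisfy Assumption \ref{A2}. Let $f_n=\sum_{j=1}^k\rho_{jn}\cos\phi_{jn}$ with $0\le\rho_{jn}\le\bar\rho$.
\begin{enumerate}
\item[(a)] If $k<p$, then $\liminf n^{-1}\max_l\langle f^0-f_n,\cos\phi_l^0\rangle\ge\min_l\rho_l^0/2$.
\item[(b)] If $k=p$ and $\|f_n-f^0\|^2=o(n)$, then, after relabelling the components and changing the signs of phases,
\[
\Delta:=\sum_{j=1}^p\big(|\rho_{jn}-\rho_j^0|+|\phi_{jn}-\phi_j^0|\big)\to0 .
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{ident}} Call a sequence $\chi_n$ \emph{structured} if $|q\chi_n|$ is bounded for some fixed integer $q\ge1$. Such sequences form a group. By Lemma \ref{weyl}(a), a sequence with no structured subsequence satisfies $n^{-1}\sum_te^{i\chi_n(t)}\to0$. By Assumption \ref{A2}, the difference of two of the $2p$ phases $\pm\phi_l^0$ has no structured subsequence.

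It suffices to argue along a subsequence on which each $\phi_{jn}\pm\phi_l^0$ either is structured or has no structured subsequence. For each $j$, at most one of these $2p$ sequences is structured. If there is one, we say that $j$ is matched with the corresponding $l$. For an unmatched $l$ we have $n^{-1}\langle f^0-f_n,\cos\phi_l^0\rangle\to\rho_l^0/2$. This proves (a), and it shows that in (b) the matching is a bijection.

We may thus assume that each $\chi_j=\phi_{jn}-\phi_j^0$ is structured. The $2p$ vectors $e^{\pm i\phi_j^0}(\rho_{jn}e^{\pm i\chi_j}-\rho_j^0)$ have pairwise inner products $o(n)$, and their sum is $2(f_n-f^0)$. Hence each has squared norm $o(n)$, that is,
\[
(\rho_{jn}-\rho_j^0)^2+2\rho_{jn}\rho_j^0\,\frac1n\sum_t(1-\cos\chi_j(t))\to0 .
\]
Lemma \ref{weyl}(b) completes the proof. \qed

\pf{Theorem \ref{thm4}} First let $k<p$, and mark by a prime the quantities computed from $y-\wh f_k$. By Lemmas \ref{first} and \ref{ident}(a), w.h.p.\ $M_n'\ge cn$. By \eqref{var} and $\psi(b)\le b^2/4$, w.h.p.
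\[
\mu'/\wh\lambda'\le\sqrt L\,\|y-\wh f_k\|\le\sqrt L\,(\|e\|+C\sqrt n)\le n^{1-c}.
\]
For any nonzero vector we have $\mu'\ge L$, $\Sigma'\ge c$ and $\det H'\le C\mu'^3$. Therefore w.h.p.
\[
T_n(y-\wh f_k)\ge\mu'(cn^c-1)-C\log\mu'>\log n .
\]

By Theorem \ref{thm1} it remains to prove that
\begin{equation}\label{res}
T_n(y-\wh f_p)=T_n(e)+o_P(1).
\end{equation}
This is trivial for $p=0$, so let $p\ge1$. Primes now refer to $y-\wh f_p$. The definition of the LSE gives
\[
\|\wh f_p-f^0\|^2\le2\langle e,\wh f_p-f^0\rangle\le4p\bar\rho M_n=o_P(n).
\]
So $\Delta=o_P(1)$ by Lemma \ref{ident}(b). By Weyl's theorem, the Gram matrix of the vectors $\cos\phi_j^0$ and $(t/n)^l\sin\phi_j^0$, $0\le l\le2$, divided by $n$, has a positive definite limit. A Taylor expansion then gives $\|\wh f_p-f^0\|^2\ge cn\Delta^2$ w.h.p. Lemma \ref{first}, applied to the unit balls about the $\phi_j^0$, gives $\langle e,\wh f_p-f^0\rangle\le\Delta\,o_P(m_n)$. Hence
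\[
n\Delta=o_P(m_n),\qquad\text{and so}\qquad\wh\lambda n\Delta=o_P(L).
\]

Let $\mathcal T$ now be the thin set on which some $\phi\pm\phi_j^0$ lies in $\MM(L^{-2})$. On $\mathcal T$, both $X(\phi)$ and $\langle y-\wh f_p,\cos\phi\rangle$ are $o_P(m_n)$. We can write $\wh f_p-f^0=\Rea\sum_jg_j(t)e^{i\phi_j^0(t)}$, where each $g_j$ has supremum and total variation $O(\Delta)$. Outside $\mathcal T$, summation by parts therefore gives $\langle\wh f_p-f^0,\cos\phi\rangle=O(n\Delta/L^2)$. Consequently
\[
\wh\lambda(M_n'-M_n)=o_P(1).
\]

Finally we compare the normalizations. W.h.p.\ $\wh\lambda|y(t)-\wh f_p(t)|$ differs from $b_t$ by at most $\delta=L/n$ for all $t$. By Lemma \ref{bessel}(a) and (b), the functions $h(b)$, $b\psi'(b)$ and $b^2\psi''(b)$ have derivatives $O(b\wedge1)$. So, with $\wh\lambda$ held fixed, the sum in \eqref{lam} and the quantities $\mu,\Sigma,H$ change by
\[
O(\delta\sqrt{nV}+n\delta^2)=O(n^{-1/3}).
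\]
Near $\wh\lambda$, the derivative of the sum in \eqref{lam} with respect to $\log\lambda$ is of order $V\ge1$. Thus $\wh\lambda'=\wh\lambda(1+O(n^{-1/3}))$. This rescaling changes $\wh\lambda M_n'$, $\mu$, $\Sigma$ and $H$ by $O(n^{-1/3}L^{C})$. Since $\Sigma$ and the least eigenvalue of $H$ are w.h.p.\ at least $cV$, \eqref{res} follows. \qed

\end{document}
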